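# Minimax rates for frontier estimation from noisy data under a source condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A production frontier is estimated at a fixed input level from outputs observed with an additive noise of known, square integrable density. Daouia, Florens and Simar obtained the quadratic risk $n^{-\frac{\beta}{\beta+1}\frac{1}{\rho+1}}$ when the survival function of the output satisfies a source condition of order $\beta\in(0,2]$ and vanishes like a power $\rho$ at the frontier. Under the same assumptions, it is shown that $\rho+1$ can be replaced by $\rho+1/2$. If $\rho>1/2$, and both the observed density and the weight defining the source condition are bounded, the risk $n^{-2\beta/\{2\rho(\beta+1)+1-\beta\}}$ is attained. For $\beta>1$ this also requires positive outputs and a regular weight, such as a Gaussian one. A matching lower bound holds in the worst case over noise densities, for every weight that is smooth and positive on some interval. For bounded observed densities, a second estimator replaces the source condition by a bound on a geometric mean of the characteristic function of the noise, which may have zeros. Finally, the source condition and the power tail together are shown to exclude Gaussian noise.

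*Keywords:* Deconvolution, Lower bound, Minimax rate, Source condition, Stochastic frontier, Tikhonov regularization.

*JEL:* C13, C14

## 1. Introduction

### 1.1. Deterministic frontier estimation

Suppose that firm $j$ uses inputs $X_j\in\mathbb R_+^p$ to produce the output

$$Y_j=\varphi(X_j)-U_j\ge 0,\qquad j=1,\dots,n,$$

where $\varphi$ is a nondecreasing production function and $U_j\ge0$ measures inefficiency. Following Cazals *et al.* (2002), the frontier point $\varphi(x)$ is the right endpoint of the law of $Y$ given $X\le x$. Equivalently, it is the point where

$$S(y)=\mathbb P(Y>y,\ X\le x),\qquad y\ge0,$$

reaches zero. When the $Y_j$ are observed, the accuracy of the envelopment estimator is governed by the exponent $\rho$ in $S(\varphi(x)-t)\asymp t^\rho$ [Daouia *et al.* (2010)]. The usual case of a joint density with a jump at the frontier corresponds to $\rho=p+1$.

### 1.2. Stochastic frontier estimation

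In the stochastic model of Aigner *et al.* (1977), one observes $Z_j=Y_j+\varepsilon_j$ in place of $Y_j$. Without parametric restrictions, locating the frontier becomes a deconvolution problem. Logarithmic rates under Gaussian noise are given by Goldenshluger and Tsybakov (2004), Kneip *et al.* (2015) and Brunel *et al.* (2021).

Polynomial rates are known when the modulus of the characteristic function of the noise is bounded below by a multiple of $(1+|\xi|)^{-a}$. Neumann (1997), Delaigle and Gijbels (2006) and Goldenshluger *et al.* (2006) locate a jump by exploiting the smoothness of the signal around it. Goldenshluger and Zeevi (2006) recover convex supports in a white noise model, assuming only a bounded signal and a lower bound $t^\rho$, $\rho\ge1$, on its mass near the boundary. At noise level $n^{-1/2}$, their quadratic risk is $(\log n/n)^{2/\{\rho(2a+1)\}}$.

Daouia, Florens and Simar (2020), hereafter DFS, impose no explicit condition on the characteristic function. They assume a source condition of order $\beta$, which links $S$ to the convolution operator and involves a weight $w$. They estimate $S$ by Tikhonov regularization and plug the result into an expected maximum frontier. Their Theorem 5, which to our knowledge is the best result under these assumptions, gives the quadratic risk

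$$n^{-\frac{\beta}{\beta+1}\,\frac{1}{\rho+\kappa}}\qquad\text{with }\kappa=1. \tag{1}$$

We lower $\kappa$ for all $\beta\in(0,2]$ and $\rho>0$. Put $\kappa_*=\frac{1-\beta}{2(1+\beta)}$. Theorem 2 gives the following values.

| Case | Additional assumptions | $\kappa$ | Risk for $\beta=\rho=2$ |
|---|---|---|---|
| DFS | none | $1$ | $n^{-2/9}$ |
| (a) | none | $1/2$ | $n^{-4/15}$ |
| (b) | bounded weight and observed density | $\max(\kappa_*,0)$ | $n^{-1/3}$ |
| (c) | those of (b), $\beta>1$, regular weight, positive outputs, $\rho\ge(\beta-1)/2$ | $\kappa_*$ | $n^{-4/11}$ |

Theorem 3 shows that $\kappa_*$ is the best possible value in the worst case over noise densities, when $\rho>1/2$ and the weight is smooth and positive on some interval. For such $\rho$ and weights, the minimax rate is therefore determined up to constants in case (b) with $\beta\le1$ and in case (c).

Theorem 4 dispenses with the source condition. Under the power tail and a bounded observed density, it gives the risk $n^{-2/(2\rho+2a-1)}$ whenever the characteristic function decays no faster than $|\xi|^{-a}$ *in geometric mean*. This exponent exceeds that of Goldenshluger and Zeevi (2006) for $\rho>1$ and $a>1/2$. None of these polynomial rates, including (1), applies to Gaussian noise (Proposition 1).

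Section 2 constructs the regularized estimator and Section 3 bounds its local risk. Section 4 contains the frontier estimator and the minimax bounds. Section 5 removes the source condition, and Section 6 lists the questions left open. All proofs are in the Appendix.

## 2. Deconvolution and regularization

The triples $(X_j,Y_j,\varepsilon_j)$ are i.i.d., and the pairs $(X_j,Z_j)$ are observed. Fix $x$ with $F_X(x)=\mathbb P(X\le x)>0$ and write $\varphi=\varphi(x)$. As in DFS, a number $\tau\ge\varphi$ is known. We keep their labels for their assumptions, the first three of which are in force throughout.

**(C.1)** Given $X\le x$, the variables $\varepsilon$ and $Y$ are independent.

**(C.2)** Given $X\le x$, the noise has a known density $f$.

**(H.2)** $f\in L^2(\mathbb R)$.

Their condition (H.1), that $S$ is square integrable, is automatic.

### 2.1. Deconvolution problem

Let $\mu(A)=\mathbb P(Y\in A,X\le x)$. Then $q=f*\mu$ is the subdensity of $Z$ on $\{X\le x\}$. We regard $\mathcal E=L^2([0,\infty))$ as a subspace of $L^2(\mathbb R)$ by extending its elements by zero, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product.

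Given a probability measure $w$, define $K:\mathcal E\to L^2(w)$ by $KD=f*D$. Its norm is at most $\|f\|$. Put $|K|=(K^*K)^{1/2}$ and

$$\|D\|_\beta=\inf\{\|\delta\|:\ D=|K|^\beta\delta,\ \delta\in\mathcal E\}.$$

This is a Hilbert norm on the range of $|K|^\beta$, and the infimum is attained. The remaining assumptions of Theorem 5 of DFS are the following.

**(H.3)** $\|S\|_\beta<\infty$ for some $\beta\in(0,2]$.

**(K.3)** $S(\varphi-t)=\ell_xt^\rho+o(t^\rho)$ as $t\downarrow0$, for some $\ell_x,\rho>0$.

By monotonicity, (K.3) implies that for some $\ell>0$,

$$\ell t^\rho\le\mu([\varphi-t,\varphi])\le t^\rho/\ell,\qquad 0<t\le\varphi. \tag{2}$$

Our upper bounds use (K.3) only through (2). The sharper ones need two more conditions.

**(B)** The weight has a bounded density, again denoted by $w$, and $q$ is bounded.

**(W)** The function $w^{1/k}$ is Lipschitz for every integer $k\ge1$, and $\mu(\{0\})=0$.

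The function $q$ is bounded whenever $f$ is. Uniform weights are allowed in (B). Gaussian, Laplace, logistic and Student weights are allowed in both (B) and (W). We distinguish three cases:

- **(a)** nothing more is assumed, and $\kappa=1/2$;
- **(b)** (B) holds, and $\kappa=\max(\kappa_*,0)$;
- **(c)** (B) and (W) hold, $\beta>1$, and $\kappa=\kappa_*$.

Put $b=\beta/(\beta+1)$, so that $\kappa_*=1/2-b$. Let $R\ge\|S\|_\beta$ and $M\ge\|f\|$, with $M\ge\sup q$ whenever $q$ is assumed bounded. Unless stated otherwise, constants $C$ depend only on $\beta,\rho,R,M,\ell,\tau$ and $w$.

### 2.2. Regularization of the differentiated equation

Let $\mathcal V$ be the space of right-continuous functions $D\in\mathcal E$ of bounded variation with $\|D\|_\beta<\infty$. For $D\in\mathcal V$, put

$$LD=(f*D)'=f*dD\in L^2(\mathbb R),$$

where the measure $dD$ includes the jump at zero. In particular $LS=F_X(x)f-q$. Consider the operator

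$$\mathcal AD=(KD,\ LD,\ D(0))\in L^2(w)\times L^2(\mathbb R)\times\mathbb R .$$

We retain its first component in case (a), the first two in case (b), and all three in case (c). For $g=(g_1,g_2,g_3)$, with the discarded components set to zero, define

$$\eta_j(g)=\mathbb 1(X_j\le x)\Big[\int g_1(z)\Big\{\mathbb 1(Z_j>z)-\int_z^\infty f\Big\}\,w(dz)+\langle g_2,f\rangle-g_2(Z_j)+g_3\Big].$$

We have $KS(z)=\int_z^\infty\{q-F_X(x)f\}$, and $S(0)=F_X(x)$ under (W). Hence, in each case,

$$\mathbb E\,\eta_j(g)=\langle g,\mathcal AS\rangle,\qquad \mathbb E\,\eta_j(g)^2\le C\|g\|^2, \tag{3}$$

with the scalar product and norm of the product space.

For a sample of size $N$, let $\mathcal H_N$ be the completion of $\mathcal V$ under the norm

$$\|D\|_N^2=\|D\|_\beta^2+N\|\mathcal AD\|^2.$$

Both $\mathcal A$ and $\langle\cdot,\cdot\rangle_\beta$ extend to $\mathcal H_N$ by continuity. For $e\in\mathcal E$, let $u_e\in\mathcal H_N$ be the Riesz representer of the continuous functional $D\mapsto\langle e,D\rangle$. We estimate $\langle e,S\rangle$ by

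$$\widehat s_N(e)=\sum_{j=1}^N\eta_j(\mathcal Au_e). \tag{4}$$

This is the weak form of the Tikhonov estimator with criterion $\|\mathcal AD\|^2-\frac2N\sum_j\eta_j(\mathcal AD)+\frac1N\|D\|_\beta^2$.

## 3. Properties of the estimated survival function

The frontier will be located from increments of $S$. For $h>0$ and $t\ge2h$, put

$$e_{t,h}=h^{-1}\big(\mathbb 1_{[t-3h/2,\,t-h/2]}-\mathbb 1_{[t-h/2,\,t+h/2]}\big).$$

Then

$$\langle e_{t,h},S\rangle=\int\Big(1-\frac{|y-t+h/2|}{h}\Big)_+\mu(dy) \tag{5}$$

measures the mass of $\mu$ in a window of width $2h$.

**Theorem 1.** *Assume (H.3), and let $\mathrm{MSE}=\mathbb E\{\widehat s_N(e_{t,h})-\langle e_{t,h},S\rangle\}^2$. In cases (a) and (b),*

$$\mathrm{MSE}\le CN^{-b}h^{-2\kappa}.$$

*In case (c), $\mathrm{MSE}\le CN^{-b}$ for all $h$, and for every $\gamma>0$,*

$$\mathrm{MSE}\le C_\gamma\big(N^{-b}h^{-2\kappa}+N^{-1}\big)\qquad\text{if }h\le N^{-\gamma}.$$

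The proof rests on two lemmas. The first is the standard bound of a linear risk by a modulus of continuity [see Donoho (1994)]. The second evaluates this modulus. Write $\Delta_hD=D-D(\cdot-h)$.

**Lemma 1.** *Under (H.3), for every $e\in\mathcal E$,*

$$\mathbb E\{\widehat s_N(e)-\langle e,S\rangle\}^2\le C\sup\{\langle e,D\rangle^2:\ D\in\mathcal V,\ \|D\|_N\le1\}.$$

**Lemma 2.** *If $D\in\mathcal V$ and $\|D\|_N\le1$, then $h^{-1}\|\Delta_hD\|^2$ satisfies the bounds stated for $\mathrm{MSE}$ in Theorem 1.*

**Remark 1.** [Origin of the gain] An $L^2$ bound such as Theorem 1 of DFS yields only $\kappa=1/2$. To go further we use the fact that linear functionals of the derivative $LS$ are also estimable at the rate $N^{-1/2}$. The Fourier transform does not diagonalize $K^*K$, because of the weight and the half-line. It is replaced by the identity $\|\Delta_hD\|^2=2\langle D,\Delta_hD\rangle$, in which $\Delta_h$ preserves $\mathcal E$ and commutes with convolution.

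## 4. Estimation of the production frontier

### 4.1. A multiscale estimator

We slide a window towards the support until it detects mass, as in the probing method of Goldenshluger and Zeevi (2006). Doing so at successively finer scales, with medians of block estimates [Nemirovsky and Yudin (1983)], avoids logarithmic factors.

Given $h_0>0$, put $h_j=2^jh_0$, and let $J$ be the first index with $h_J\ge\tau$. At level $j<J$, form $2j+1$ disjoint blocks of $N_j=\lfloor n/(2j+1)\rfloor$ observations. For $t\in h_j\mathbb Z$ with $t\ge2h_j$, compute on each block

$$\widehat\theta_j(t)=h_j^{-\rho}\,\widehat s_{N_j}(e_{t,h_j}). \tag{6}$$

Call $t$ *active* if the median over the blocks is at least $1/(j+1)$. Grid points below $2h_j$ are active by convention.

Start from $t_J=h_J$. For $j=J-1,\dots,0$, let $t_j$ be the largest active point of $h_j\mathbb Z$ in

$$[\,t_{j+1}-2(j+3)h_j,\ t_{j+1}\,],$$

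and let $t_j=t_{j+1}$ if there is none. The estimator is $\widehat\varphi=t_0$.

**Theorem 2.** *Assume (H.3) and (K.3), and in case (c) let $\rho\ge(\beta-1)/2$. Take $h_0=n^{-b/\{2(\rho+\kappa)\}}$. Then, in each of the cases (a), (b) and (c), for $n\ge C$,*

$$\mathbb E(\widehat\varphi-\varphi)^2\le C\,n^{-\frac{\beta}{\beta+1}\,\frac1{\rho+\kappa}} .$$

The following lemma analyses the search. We state it for general block statistics, since it is used again in Section 5.

**Lemma 3.** *Let $h_0$ be a negative power of $n$. Suppose there are numbers $\theta_j(t)$ and a constant $A$ such that, for all $j<J$ and all $t\in h_j\mathbb Z$ with $t\ge\max(\varphi,2h_j)$:*

1. *$\theta_j(t)\ge1/A$ if $t\le\varphi+h_j$;*
2. *$\theta_j(t)\le Ae^{-(t-\varphi)/h_j}$ if $t\ge\varphi+2h_j$;*
3. *$\mathbb E\{\widehat\theta_j(t)-\theta_j(t)\}^2\le A(j+1)^{-3}$.*

*Then $\mathbb E(\widehat\varphi-\varphi)^2\le C_Ah_0^2$ for large $n$, where $C_A$ depends only on $A$.*

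**Remark 2.** [Tuning parameters] Like the estimator in Theorem 5 of DFS, $\widehat\varphi$ uses $\beta$, $\rho$ and $\tau$. It does not use $R$, $M$ or $\ell$.

### 4.2. Minimax lower bound

Fix $\beta,\rho,R,M,\ell,\tau$ and $w$. Let $\mathcal P_f$ be the set of laws with noise density $f$ that satisfy (C.1), (K.3), (2) and

$$\|S\|_\beta\le R,\qquad q\le M,\qquad \mu(\{0\})=0,\qquad\varphi\le\tau.$$

The minimax risk is

$$\mathcal R_n(f)=\inf_{\widetilde\varphi}\ \sup_{\mathcal P_f}\ \mathbb E(\widetilde\varphi-\varphi)^2,$$

with the value zero if $\mathcal P_f$ is empty. The estimators may depend on $f$ and on all the parameters of the class.

**Theorem 3.** *Let $\beta\in(0,2]$, $\rho>1/2$ and $R,\tau>0$. Suppose that $w$ has a density which is positive and infinitely differentiable on some open interval. Put $a_*=(\rho+1/2)/\beta$ and fix $a\in(1/2,a_*)$. For $M$ large enough and $\ell$ small enough, there is $c_1>0$ such that the following hold for large $n$.*

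*(i) $\displaystyle\sup_{\|f\|\le M}\mathcal R_n(f)\ge c_1n^{-2/(2\rho+2a_*-1)}$.*

*(ii) For a density $f$ that does not depend on $n$, and whose characteristic function has modulus of order $(1+|\xi|)^{-a}$, we have $\mathcal R_n(f)\ge c_1n^{-2/(2\rho+2a-1)}$.*

Since $2/(2\rho+2a_*-1)=b/(\rho+\kappa_*)$, Theorems 2 and 3 combine as follows.

**Corollary 1.** *In the setting of Theorem 3, suppose that $w$ is bounded. If $\beta>1$, suppose also that $w^{1/k}$ is Lipschitz for every $k$. Then*

$$\sup_{\|f\|\le M}\mathcal R_n(f)\ \asymp\ n^{-\frac{2\beta}{2\rho(\beta+1)+1-\beta}} .$$

**Remark 3.** [Fixed noise] The least favourable density in (i) depends on $n$. Letting $a\uparrow a_*$ in (ii) shows that no larger exponent is valid for all noise densities, even with constants that depend on the density.

## 5. Estimation without the source condition

Let $f^{\rm ft}(\xi)=\int f(u)e^{-i\xi u}du$, and define the geometric mean

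$$\mathcal G(h)=\exp\Big\{\frac1\pi\int_{-\infty}^\infty\frac{\log|f^{\rm ft}(u/h)|}{1+u^2}\,du\Big\}.$$

We replace (H.3) by a condition on the known noise alone.

**(G)** For some $a\ge1/2$ and $c_G>0$, we have $\mathcal G(h)\ge c_Gh^a$ for $0<h\le\tau$.

This holds if $|f^{\rm ft}(\xi)|$ is bounded below by a multiple of $(1+|\xi|)^{-a}$, but it also allows zeros. For example, $\mathcal G$ is multiplicative under convolution and equals $h(1-e^{-1/h})$ for the uniform law on $[0,1]$. So a Laplace error plus an independent uniform error satisfies (G) with $a=3$. For density estimation in the presence of such zeros, see Hall and Meister (2007) and Belomestny and Goldenshluger (2021).

We use the spectral factorization of prediction theory [Dym and McKean (1976, Chapter 2)]. If $\mathcal G(h)>0$, there is a real function $f_+\in L^2([0,\infty))$, the outer factor, such that

$$|f_+^{\rm ft}|=|f^{\rm ft}|\ \text{ a.e.},\qquad\int_0^\infty f_+(u)e^{-u/h}du=\mathcal G(h)\quad\text{for all }h>0. \tag{7}$$

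Let $U$ be the Fourier multiplier with symbol $f_+^{\rm ft}(-\xi)/f^{\rm ft}(\xi)$. It is a real unitary operator on $L^2(\mathbb R)$, it commutes with translations, and $Uf=f_+(-\,\cdot)$. Thus $U$ turns the noise density into a one-sided kernel while preserving $L^2$ norms.

Put $k_h(z)=e^{z/h}\mathbb 1(z\le0)$ and $g_h=U^*k_h$. In the search of Section 4.1, replace (6) by

$$\widehat\theta_j(t)=\frac{1}{N_jh_j^\rho\,\mathcal G(h_j)}\sum_{i\in\text{block}}\mathbb 1(X_i\le x)\,g_{h_j}(Z_i-t). \tag{8}$$

**Theorem 4.** *Assume (G), (K.3) and $q\le M$. With the statistics (8) and $h_0=n^{-1/(2\rho+2a-1)}$, we have for $n\ge C$*

$$\mathbb E(\widehat\varphi-\varphi)^2\le C\,n^{-2/(2\rho+2a-1)},$$

*where $C$ depends only on $a,c_G,\rho,M,\ell$ and $\tau$.*

For every $a>1/2$ and $\rho>1/2$, this rate is optimal for some noise satisfying (G). This follows from Theorem 3(ii) with $\beta$ small enough.

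The last result describes what the source condition requires of the noise.

**Proposition 1.** *Assume (H.3) and (K.3).*

*(i) The density $f$ cannot have bounded derivatives of all orders. In particular, it is not Gaussian.*

*(ii) If $\beta\ge1$ and $w$ has a bounded density, then (G) holds with $a=\rho+1/2$.*

**Remark 4.** [Comparison of the two conditions] By (ii), Theorem 4 recovers the rate $n^{-1/(2\rho)}$ of Theorem 2(b) at $\beta=1$ under a weaker hypothesis. Part (i) is consistent with the Gaussian example in Appendix A.2 of DFS, whose survival function is positive on the whole half-line.

## 6. Conclusions

The rate (1) can be improved for all values of $\beta$ and $\rho$. Under the conditions of Corollary 1, the worst-case minimax rate is obtained by replacing $\kappa=1$ with $\kappa_*=(1-\beta)/\{2(1+\beta)\}$.

Some questions remain. For $\beta>1$ and a uniform weight, our bounds only place the optimal $\kappa$ between $\kappa_*$ and $0$. We do not claim that $\kappa=1/2$ is optimal in case (a), and we give no lower bound for $\rho\le1/2$. Adaptation to $\beta$ and $\rho$, and the finite-sample behaviour of the estimators, are not studied here.

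## Appendix

Section A.1 proves the theorems and lemmas. Section A.2 proves Proposition 1.

### A.1. Proofs

We use the moment inequality

$$\big\||K|^sv\big\|\le\big\||K|^rv\big\|^{s/r}\|v\|^{1-s/r},\qquad0\le s\le r, \tag{A.1}$$

which follows from the spectral theorem and Hölder's inequality. Writing $\|\cdot\|_w$ for the norm of $L^2(w)$, we also have $\||K|v\|=\|Kv\|_w$.

**Proof of Lemma 1.** By (3) and the definition of $u_e$,

$$\mathbb E\,\widehat s_N(e)=N\langle\mathcal Au_e,\mathcal AS\rangle=\langle e,S\rangle-\langle u_e,S\rangle_\beta .$$

The squared bias is at most $R^2\|u_e\|_\beta^2$, and the variance is at most $CN\|\mathcal Au_e\|^2$. Their sum is at most $C\|u_e\|_N^2$. Finally, $\|u_e\|_N^2$ equals the supremum in the statement, because $\mathcal V$ is dense in $\mathcal H_N$. ∎

**Proof of Lemma 2.** Put $\nu=N^{-1/2}$ and write $D=|K|^\beta\delta$ with $\|\delta\|\le1$. Each retained component of $\mathcal AD$ has norm at most $\nu$. In particular $\||K|^{\beta+1}\delta\|\le\nu$, so (A.1) gives

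$$\big\||K|^s\delta\big\|\le\nu^{s/(\beta+1)},\qquad0\le s\le\beta+1. \tag{A.2}$$

*(i) Case (a).* We have $\|\Delta_hD\|^2\le4\|D\|^2\le4N^{-b}$, as required.

*(ii) Case (b).* Translation is an isometry, so

$$\|\Delta_hD\|^2=2\langle D,\Delta_hD\rangle. \tag{A.3}$$

Moreover $\Delta_hD\in\mathcal E$ and

$$f*\Delta_hD=\int_0^hLD(\cdot-t)\,dt. \tag{A.4}$$

Since $w$ is bounded, it follows that $\|K\Delta_hD\|_w\le Ch\nu$.

If $\beta\le1$, then (A.3) and (A.1) give

$$\|\Delta_hD\|^2\le2\big\||K|^\beta\Delta_hD\big\|\le C(h\nu)^\beta\|\Delta_hD\|^{1-\beta}.$$

Hence $\|\Delta_hD\|^2\le C(h\nu)^{2b}=CN^{-b}h^{1-2\kappa_*}$.

If $\beta>1$, then (A.3) and (A.2) give

$$\|\Delta_hD\|^2\le2\big\||K|^{\beta-1}\delta\big\|\,\|K\Delta_hD\|_w\le ChN^{-b}.$$

This also proves the first bound of case (c).

*(iii) Case (c), first inequality.* Let $h\le N^{-\gamma}$, and write $\omega(u)=\sup_{0<t\le h}\|\Delta_tu\|$. Let $K=V|K|$ be the polar decomposition, and put

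$$\psi=V|K|^{\beta-1}\delta,\qquad g=w\psi\in L^2(\mathbb R).$$

Then $D=K^*\psi$, that is, $D(y)=\int g(z)f(z-y)\,dz$ for $y\ge0$. So $D$ is continuous on $[0,\infty)$ and tends to zero at infinity. Fubini's theorem gives

$$\langle g,LD\rangle=\int_{[0,\infty)}D\,dD=D(0)^2-\tfrac12D(0)^2\le\tfrac12\nu^2 .$$

By (A.3) and (A.4), $\|\Delta_tD\|^2=2\int_0^t\langle g(\cdot+s),LD\rangle\,ds$. Comparing $g(\cdot+s)$ with $g$, we obtain

$$\omega(D)^2\le h\nu^2+2h\nu\,\omega(g). \tag{A.5}$$

*(iv) Case (c), bound on $\omega(g)$.* Put $\sigma=(h\nu)^{1/(\beta+1)}\le1$. Split $\delta=\delta_1+\delta_2$ by the spectral projections of $|K|$ on $(\sigma,\infty)$ and $[0,\sigma]$. Set

$$v=|K|^{\beta-2}\delta_1,\qquad\phi=f*v,\qquad\psi_2=V|K|^{\beta-1}\delta_2 .$$

Then $\psi=\phi+\psi_2$ in $L^2(w)$. The spectral theorem, Young's inequality and (A.2) give

$$\|\phi\|\le\|v\|\le\sigma^{\beta-2},\qquad\|\phi\|_w\le\nu^{\frac{\beta-1}{\beta+1}},\qquad\|\psi_2\|_w\le\sigma^{\beta-1},\qquad\|K^*Kv-D\|\le\sigma^\beta .$$

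Let $0<t\le h$. By (W), $|w(z+t)-w(z)|\le C_kh\{w(z)^{1/k}+h\}^{k-1}$. Separate the cases $w(z)^{1/k}\ge h^{1/3}$ and $w(z)^{1/k}<h^{1/3}$, and choose $k$ with $\gamma(k-1)/3\ge1/2$. This gives

$$|w(z+t)-w(z)|\le C_\gamma\{h^{2/3}w(z)+h\nu\}.$$

Since $2(\beta-1)/(\beta+1)\le2/3$ and $h\nu=\sigma^{\beta+1}$, we get

$$I_t:=\int|w(z+t)-w(z)|\,\phi(z)^2dz\le C_\gamma\big(\sigma^{2\beta-2}+\sigma^{3\beta-3}\big)\le C_\gamma\sigma^{2\beta-2}.$$

Now integrate the identity $(\Delta_t\phi)^2=2\phi\,\Delta_t\phi-\Delta_t(\phi^2)$ against $w$. As $\Delta_tv\in\mathcal E$, this yields

$$\|\Delta_t\phi\|_w^2\le2\langle K^*Kv,\Delta_tv\rangle+I_t\le2\|\Delta_tK^*Kv\|\,\|v\|+I_t\le2\sigma^{\beta-2}\omega(D)+C_\gamma\sigma^{2\beta-2}.$$

Also $\Delta_t(w\phi)=w\Delta_t\phi+(\Delta_tw)\,\phi(\cdot-t)$, so $\|\Delta_t(w\phi)\|^2\le C(\|\Delta_t\phi\|_w^2+I_t)$. Finally, $\|w\psi_2\|\le C\sigma^{\beta-1}$. With $u=\omega(D)/\sigma^\beta$, we have shown that

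$$\omega(g)\le C_\gamma\,\sigma^{\beta-1}(1+u)^{1/2}.$$

Substitution in (A.5) gives $u^2\le h\nu^2\sigma^{-2\beta}+C_\gamma(1+u)^{1/2}$, and hence $u^2\le2h\nu^2\sigma^{-2\beta}+C_\gamma$. Therefore

$$\omega(D)^2\le2hN^{-1}+C_\gamma N^{-b}h^{1-2\kappa_*}. \qquad∎$$

**Proof of Theorem 1.** We have $\langle e_{t,h},D\rangle=-h^{-1}\int_{t-h/2}^{t+h/2}\Delta_hD$. By the Cauchy–Schwarz inequality, its square is at most $h^{-1}\|\Delta_hD\|^2$. Apply Lemmas 1 and 2. ∎

**Proof of Lemma 3.** Say that level $j$ *fails* if the first point of $h_j\mathbb Z$ in $[\varphi,\infty)$ is inactive, or if one of the $j+4$ grid points in $(\varphi+(j+2)h_j,\ \varphi+2(j+3)h_j]$ is active.

Choose $j_0$, depending only on $A$, such that for $j\ge j_0$,

$$\frac1A\ge\frac2{j+1},\qquad Ae^{-j-2}\le\frac1{2(j+1)},\qquad\frac{4A}{j+1}\le\frac1{32}.$$

For such $j$, a wrong decision at one of these $j+5$ points requires an error of at least $1/\{2(j+1)\}$ in at least $j+1$ blocks. By Chebyshev's inequality, each block makes such an error with probability at most $1/32$. The blocks are independent, so

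$$\mathbb P(\text{level }j\text{ fails})\le(j+5)\binom{2j+1}{j+1}32^{-j-1}\le(j+5)\,8^{-j}.$$

Consider the property

$$\varphi\le t_j\le\varphi+(j+2)h_j. \tag{A.6}$$

It holds for $j=J$. If it holds at level $j+1$, the search interval at level $j$ contains the first grid point in $[\varphi,\infty)$ and ends at or before $\varphi+2(j+3)h_j$. So (A.6) holds at level $j$ unless that level fails.

The steps after level $j$ move to the left by at most $\sum_{i<j}2(i+3)h_i\le2(j+2)h_j$. Thus (A.6) at level $j$ implies $|t_0-\varphi|\le2(j+2)h_j$. Decomposing according to the largest failing level $j\ge j_0$, if there is one, we get

$$\mathbb E(t_0-\varphi)^2\le4(j_0+2)^24^{j_0}h_0^2+\sum_{j\ge j_0}4(j+3)^24^{j+1}(j+5)\,8^{-j}h_0^2\le C_Ah_0^2. \qquad∎$$

**Proof of Theorem 2.** We apply Lemma 3 with $\theta_j(t)=h_j^{-\rho}\langle e_{t,h_j},S\rangle$.

If $\max(\varphi,2h_j)\le t\le\varphi+h_j$, then $\varphi\ge h_j$, and the integrand in (5) is at least $1/4$ on $[\varphi-h_j/4,\varphi]$. By (2), $\theta_j(t)\ge4^{-\rho-1}\ell$. If $t\ge\varphi+2h_j$, then $\theta_j(t)=0$. This gives conditions 1 and 2.

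For condition 3, note that $\rho+\kappa>0$, that $J=O(\log n)$, and that $N_j\ge n/\{4(j+1)\}$ for large $n$. By the choice of $h_0$,

$$N_j^{-b}h_j^{-2(\rho+\kappa)}\le C(j+1)\,4^{-j(\rho+\kappa)}\le C(j+1)^{-3}.$$

With Theorem 1, this settles cases (a) and (b).

In case (c), take $\gamma=b/(4\rho)$. If $h_j>N_j^{-\gamma}$, the mean squared error of $\widehat\theta_j(t)$ is at most

$$CN_j^{-b}h_j^{-2\rho}\le CN_j^{-b/2}\le C(j+1)^{-3}.$$

If $h_j\le N_j^{-\gamma}$, it remains to bound the additional term $N_j^{-1}h_j^{-2\rho}$. The inequality $\rho\ge(\beta-1)/2$ is equivalent to $b\rho\le\rho+\kappa_*$, so $nh_0^{2\rho}\ge1$. The additional term is therefore at most $C(j+1)4^{-j\rho}\le C(j+1)^{-3}$. ∎

**Proof of Theorem 3.** We use two hypotheses that differ by a perturbation with vanishing moments, a device familiar from Fan (1991). The main work is to place both hypotheses in the source ball while keeping them monotone.

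Translating $f$ has the same effect on $K^*K$ as translating $w$ in the opposite direction, and it merely shifts the data. So we may assume that $w$ is smooth and positive on a neighbourhood of $[0,5c]$, where $0<5c\le\min(\tau,1/2)$. Below, $h>0$ is small, and constants do not depend on $h$.

*(i) The noise.* Put $\gamma=a_*-a$, and let $f_a$ be the gamma density with shape $a$ and scale one. For a number $\vartheta\in(0,1)$ fixed in step (ii), put $f_\circ=\vartheta f_a+(1-\vartheta)f_{a+1}$.

Let $\Pi$ be the compound Poisson law on $[0,\infty)$ with Lévy density $2\gamma(e^{-u/\sqrt h}-e^{-u/h})/u$. Its mean tends to zero with $h$. Take $f=f_\circ*\Pi$. Then $\|f\|\le\|f_\circ\|<\infty$, and the Laplace transform of $f$ is

$$\Phi(s)=\frac{1+\vartheta s}{(1+s)^{a+1}}\Big(\frac{1+hs}{1+\sqrt h\,s}\Big)^{2\gamma}.$$

For $\operatorname{Re}s\ge-1/2$ and $r=1+|s|$, inspection of the factors gives

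$$|\Phi(s)|\asymp r^{-a_*}\Lambda(r)^\gamma,\qquad\Lambda(r)=\min\big\{r,\ \max(hr,\,1/(hr))\big\}. \tag{A.7}$$

Let $\mathsf C$ denote convolution with $f$ on the whole line, and $\mathsf C^*$ its adjoint. Their inverses are Fourier multipliers of polynomial growth. We need three facts.

First, $1/\Phi$ is analytic and polynomially bounded on $\operatorname{Re}s\ge0$. Hence $\mathsf C^{-1}$ is convolution with a distribution $\mathsf k$ supported in $[0,\infty)$.

Second, differentiating the factors gives $|\partial_\xi^j\{1/\Phi(i\xi)\}|\le C_j(1+|\xi|)^{a_*-j}$. By Fourier inversion, $\mathsf k$ is smooth on $(0,\infty)$, and each of its derivatives is bounded on $[c,\infty)$ uniformly in $h$.

Third, $m(\xi)=|\Phi(i\xi)|$ satisfies $m(\xi)/m(\xi')\le(1+|\xi-\xi'|)^C$. This holds because $|1+i\lambda\xi|\le|1+i\lambda\xi'|(1+|\xi-\xi'|)$ for $0\le\lambda\le1$. By Young's inequality, multiplication by a fixed $C_c^\infty$ function is then bounded, uniformly in $h$, for each of the norms $u\mapsto\|m^{\pm1}u^{\rm ft}\|$.

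*(ii) A decreasing element of the source space.* Fix a nonnegative $g_*\in C_c^\infty(3c,4c)$ that is positive at a point $y_*$ and nonincreasing on $[y_*,\infty)$. The function $Q_\circ(y)=\int g_*(y+u)f_\circ(u)\,du$ is nonincreasing on $[y_*,\infty)$. Its derivative is

$$Q_\circ'(y)=\vartheta\int g_*'(y+u)f_a(u)\,du-(1-\vartheta)\int g_*(y+u)f_{a+1}'(u)\,du .$$

Since $4c<a$, we have $f_{a+1}'>0$ on $(0,4c]$. The last integral is thus continuous and positive for $y\in[0,y_*]$. Fix $\vartheta$ so small that $Q_\circ'<0$ on $[0,y_*]$.

Put $Q=\mathsf C^*g_*=\int Q_\circ(\cdot+u)\,\Pi(du)$. For small $h$,

$$Q'\le0\ \text{ on }[0,\infty),\qquad Q'\le-1/C\ \text{ on }[0,3c].$$

Moreover $Q$ is bounded in $C^1$ and vanishes to the right of the support of $g_*$. On $[0,\infty)$ we have $Q=K^*K\,\mathsf C^{-1}(g_*/w)$, so $\|Q\|_\beta\le C$. Here and below, $\|\cdot\|_\beta$ is applied to restrictions to $[0,\infty)$.

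*(iii) Two boundary profiles.* Fix an integer $k_0\ge\rho+a_*+\gamma$. Let $\zeta$ be smooth, equal to one on $(-\infty,1/4]$ and to zero on $[1/2,\infty)$. Choose $\zeta_k\in C_c^\infty(1/2,1)$ with $\int t^l\zeta_k(t)\,dt=\mathbb 1(k=l)$ for $0\le k,l<k_0$. Put

$$d(t)=\zeta(t)\{(t-\lambda)_+^\rho-t_+^\rho\}-\sum_{k<k_0}\alpha_k\zeta_k(t),$$

where $\alpha_k$ is the $k$th moment of the first term. Then $d$ is supported in $[0,1]$, and its moments of order below $k_0$ vanish.

As $\lambda\downarrow0$, we have $d\to0$ in $C^1[1/4,1]$. We can therefore fix $\lambda\in(0,1/4)$ such that $t_+^\rho+d(t)$ is nondecreasing and of exact order $(t-\lambda)_+^\rho$. The only singularities of $d$ are of the form $t_+^\rho$, so

$$\Big|\int d(t)e^{st}dt\Big|\le C\min\big(|s|^{k_0},|s|^{-\rho-1}\big),\qquad|\operatorname{Re}s|\le1. \tag{A.8}$$

Let $G_1$ be supported in $[2c,4c]$, smooth except at $4c$, and equal to $(4c-y)_+^\rho$ for $y\ge3c$. Put

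$$E(y)=h^\rho d\big((4c-y)/h\big),\qquad G_0=G_1+E .$$

Both $G_i$ are nonincreasing on $[3c,\infty)$. Their right endpoints are $\varphi_1=4c$ and $\varphi_0=4c-\lambda h$, near which they equal $(\varphi_i-y)_+^\rho$. By the form of $G_1$ and (A.8),

$$|G_i^{\rm ft}(\xi)|\le C(1+|\xi|)^{-\rho-1}. \tag{A.9}$$

*(iv) Moving the profiles into the source space.* Fix $\chi\in C_c^\infty(0,5c)$ equal to one on a neighbourhood of $[c,4c]$. Define

$$TG=\mathsf C^*\{\chi\,(\mathsf C^*)^{-1}G\}.$$

By step (i), $T$ is bounded on $L^2(\mathbb R)$ uniformly in $h$.

Suppose that the spectrum of $G$ lies in $\{2^k\le1+|\xi|<2^{k+1}\}$. Then

$$v=\mathsf C^{-1}\{(\chi/w)(\mathsf C^*)^{-1}G\}$$

belongs to $\mathcal E$, satisfies $\|v\|\le Cm(2^k)^{-2}\|G\|$, and solves $K^*Kv=TG$ on $[0,\infty)$. By (A.1),

$$\|TG\|_\beta\le\big\||K|^{2-\beta}v\big\|\le\|TG\|^{1-\beta/2}\|v\|^{\beta/2}\le C\,m(2^k)^{-\beta}\|G\|.$$

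By (A.9), the $k$th dyadic piece of $G_i$ has norm at most $C2^{-k(\rho+1/2)}=C2^{-ka_*\beta}$. Summing over the pieces and using (A.7), we find

$$\|TG_i\|_\beta\le C\sum_{k\ge0}\Lambda(2^k)^{-\gamma\beta}\le C. \tag{A.10}$$

Next let $G$ be supported in $[2c,4c]$. Then $(\mathsf C^*)^{-1}G$ is supported in $(-\infty,4c]$, so $G-TG=\mathsf C^*H$ with the smooth function

$$H(z)=\mathbb 1(z\le c)\{1-\chi(z)\}\int\mathsf k(y-z)G(y)\,dy .$$

Thus $G-TG$ vanishes on $[c,\infty)$, and its $C^1$ norm is at most that of $H$. For $G=G_1$ this norm is bounded. For $G=E$, Taylor's formula and the vanishing moments give

$$\|E-TE\|_{C^1}\le Ch^{k_0}. \tag{A.11}$$

*(v) The hypotheses.* On $[0,\infty)$, define

$$S_i=c_0(TG_i+AQ),\qquad i=0,1 .$$

The derivatives of $TG_i$ are uniformly bounded on $[0,3c]$. By step (ii), we can fix $A$ so large that $-S_i'\ge c_0$ there. On $[3c,\infty)$ we have $S_i=c_0(G_i+AQ)$, which is nonincreasing. Now fix $c_0>0$ so small that $S_i(0)\le1/2$ and $\|S_i\|_\beta\le R$.

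Let $X=x$ with probability $S_i(0)$, and let $Y$ have subdensity $-S_i'$ on this event. Otherwise let $(X,Y)=(x',\tau)$ for a fixed $x'>x$. Let the noise be independent of $(X,Y)$, with density $f$.

Condition (K.3) holds with $\ell_x=c_0$, and (2) holds with an $\ell$ independent of $h$. Since $\rho>1/2$, we have $\|S_i'\|\le C$, so the observed subdensities satisfy $q_i\le\|f\|\,\|S_i'\|\le C$. Both laws therefore belong to $\mathcal P_f$ for $M$ large and $\ell$ small.

*(vi) Their distance.* Introduce a third law, built in the same way from $\widetilde S=S_1+c_0E$. This function is nonincreasing, because it equals $S_1$ on $[0,3c]$ and $S_0$ on $[c,\infty)$.

By (A.11), $S_0-\widetilde S$ is $O(h^{k_0})$ in $C^1$. It vanishes outside $[0,c]$, and $-\widetilde S'\ge c_0$ on that interval. So the $\chi^2$ divergence between the corresponding laws of $(X,Y)$ is $O(h^{2k_0})$. Adding noise does not increase it.

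The laws given by $\widetilde S$ and $S_1$ have the same marginal for $X$. The difference $\widetilde q-q_1=-c_0f*E'$ of their observed subdensities is supported in $[3c,\infty)$. On that half-line,

$$q_1(z)\ge c_0\,\Pi([0,c])\int_{z-2c}^{z-c}f_\circ\ge e^{-z}/C .$$

The Laplace transform of $f*E'$ is

$$s\,\Phi(s)\,e^{-4cs}h^{\rho+1}\int d(t)e^{hst}dt.$$

By (A.7) and (A.8), its modulus on the line $\operatorname{Re}s=-1/2$ is at most $Ch^{\rho+a_*}(1+|hs|)^{-\rho-a}$. Plancherel's theorem gives

$$\int\frac{(\widetilde q-q_1)^2}{q_1}\le C\int(f*E')^2(z)\,e^z\,dz\le Ch^{2\rho+2a_*-1}.$$

The squared Hellinger distance is bounded by the $\chi^2$ divergence. By the triangle inequality, its value between the two hypotheses is at most $Ch^{2\rho+2a_*-1}$.

Take $h=n^{-1/(2\rho+2a_*-1)}$. The Hellinger affinity of the two $n$-fold product laws is then bounded away from zero. Le Cam's two-point bound [Tsybakov (2009, Section 2.2 and Theorem 2.2)] shows that every estimator has maximal quadratic risk at least $(\varphi_1-\varphi_0)^2/C=\lambda^2h^2/C$. This proves the first assertion.

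For the second assertion, take $\Pi$ to be the point mass at zero, so that $f=f_\circ$. Then (A.7) holds with $\Lambda(r)=r$, the series in (A.10) still converges, and the rest of steps (i) to (v) is unchanged. In step (vi), the Laplace transform is bounded by $Ch^{\rho+a}(1+|hs|)^{-\rho-a}$. The squared Hellinger distance is thus $O(h^{2\rho+2a-1})$, and we take $h=n^{-1/(2\rho+2a-1)}$. ∎

**Proof of Theorem 4.** For $y\le t$, the properties of $U$ and (7) give

$$\int g_h(z-t)f(z-y)\,dz=\int k_h(z-t)f_+(y-z)\,dz=\mathcal G(h)\,e^{(y-t)/h}.$$

For $t\ge\varphi$, the statistic (8) is therefore unbiased for

$$\theta_j(t)=h_j^{-\rho}\int e^{(y-t)/h_j}\mu(dy).$$

If $\max(\varphi,2h_j)\le t\le\varphi+h_j$, then (2) gives $\theta_j(t)\ge e^{-2}\ell$. For all $t\ge\varphi$, it also gives

$$\theta_j(t)=e^{-(t-\varphi)/h_j}h_j^{-\rho}\int_0^\infty e^{-u}\mu([\varphi-uh_j,\varphi])\,du\le\frac{\Gamma(\rho+1)}{\ell}\,e^{-(t-\varphi)/h_j}.$$

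Finally, $\|g_h\|^2=\|k_h\|^2=h/2$. Hence

$$\operatorname{Var}\widehat\theta_j(t)\le\frac{Mh_j^{1-2\rho}}{2N_j\,\mathcal G(h_j)^2}\le C(j+1)\,2^{-j(2\rho+2a-1)}\le C(j+1)^{-3}.$$

Lemma 3 completes the proof. ∎

### A.2. Noise densities compatible with Assumption (H.3)

**Proof of Proposition 1.** *(i)* Suppose that all derivatives of $f$ are bounded. For an integer $k$ and small $h$, put $u=\Delta_h^k\mathbb 1_{[\varphi-h,\varphi]}\in\mathcal E$. Since $S$ vanishes beyond $\varphi$, (K.3) gives

$$\langle S,u\rangle=\int_{\varphi-h}^\varphi S\ge h^{\rho+1}/C.$$

On the other hand, $\|Ku\|_w\le\sup|f*u|\le h^{k+1}\sup|f^{(k)}|$. By (H.3) and (A.1),

$$|\langle S,u\rangle|\le R\,\big\||K|^\beta u\big\|=O\big(h^{(k+1)\min(\beta,1)}\big).$$

For large $k$, the two bounds are incompatible as $h\to0$.

*(ii)* Since $\beta\ge1$, we have $S=K^*\psi$ for some $\psi\in L^2(w)$, and $g=w\psi$ belongs to $L^2(\mathbb R)$. The function

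$$s(u)=\int g(z)f(z-\varphi+u)\,dz,\qquad u\in\mathbb R,$$

is square integrable, vanishes for $u<0$, and equals $S(\varphi-u)$ on $[0,\varphi]$. Also $|s^{\rm ft}|=|f^{\rm ft}|\,|g^{\rm ft}|$.

The Laplace transform of $s$ belongs to the Hardy space $H^2$ of the right half-plane. The logarithm of its modulus is therefore at most the Poisson integral of $\log|s^{\rm ft}|$ [Dym and McKean (1976, Chapter 2)]. Applying Jensen's inequality to the factor $|g^{\rm ft}|$, we obtain

$$\Big|\int_0^\infty s(u)e^{-u/h}du\Big|\le\mathcal G(h)\Big\{\frac1\pi\int|g^{\rm ft}(u/h)|^2du\Big\}^{1/2}=\mathcal G(h)\sqrt{2h}\,\|g\| .$$

By (K.3), the left side is at least $h^{\rho+1}/C-Ce^{-\varphi/h}$ for small $h$. Hence $\mathcal G(h)\ge c_Gh^{\rho+1/2}$ for small $h$ and some $c_G>0$. By (7), $\mathcal G$ is then positive and continuous on $(0,\infty)$, so the bound extends to $(0,\tau]$ after reducing $c_G$. ∎
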